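# Finitary Transduction of Renewal Processes: A Sharp Threshold for Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitary transducer turns one stationary process into another, computing each output symbol from an almost surely finite window of its input and of a stream of independent coins. Among aperiodic, finite-mean, discrete-time renewal processes, coins alone are known to produce exactly those with exponential tails. Here we study what a heavy-tailed input adds. We prove that $X$ can be transduced into $Y$ whenever, for some $\kappa<1$, gaps of each large length occur in $Y$ at most $\kappa$ times as often per unit time as in $X$. No regularity is assumed, and the constant $1$ is sharp for every heavy-tailed $X$. When the input's causal-state distribution $\pi_X$ is subexponential, the single number $\limsup\pi_Y/\pi_X$ decides the question for every target, unless it equals $1$. Both results hold for countable-state Markov chains. For a heavy-tailed input whose entropy rate is finite and strictly larger than the target's, the constructions need no coins. It follows that heavy-tailed renewal processes cannot be cloned and that, among renewal processes, transduction can create infinite excess entropy but not infinite statistical complexity.

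## I. Introduction

Renewal processes are the simplest stochastic processes with unbounded memory. Marzen and Crutchfield [1] identified their causal states and gave formulae for their statistical complexity $C_\mu$, excess entropy $\mathbf E$, and entropy rate $h_\mu$. Their aim was to prepare for processes with infinite memory, for which they proposed $C_\mu$ and $\mathbf E$ as order parameters. A sequel found that different signatures of long memory disagree on power-law examples [2]. This leaves a basic question. When does one process contain all the structure needed to make another?

We pose the question operationally. Randomness is free, as is any time-invariant computation that reads a finite stretch of input for each output symbol. Write $X\to Y$ when these resources turn $X$ into an exact copy of $Y$.

Finiteness matters here. Without it, entropy rate classifies mixing Markov chains up to isomorphism [3], and long memory is invisible. With it, the light-tailed theory is complete. Keane and Smorodinsky [4] and Akcoglu, del Junco, and Rahe [5] treated finite-state chains. Smorodinsky observed that a chain built finitarily from independent variables must have exponential return times. Rudolph [6] proved the converse for finite entropy, and Angel and Spinka [7] and Spinka [8] gave direct proofs without that restriction. See Ref. [9] for a recent account. In our terms, these results identify the processes that cost nothing. They do not say when one heavy-tailed process can be made from another.

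For aperiodic renewal processes of finite mean, we obtain:

- a *threshold* for every heavy-tailed input: scaling the frequency of its long gaps by a factor below one is possible, and scaling it by a factor above one is not;
- a *criterion* for subexponential inputs and arbitrary targets, in terms of causal-state probabilities, that leaves only one critical value undecided;
- an *exchange rate* between subexponential processes with proportional tails, and a no-cloning theorem for all heavy tails; and
- a *lacunary example* showing that, in general, making the gaps both shorter and rarer can be impossible.

The main new ingredient is a transducer that discards long input gaps and compensates exactly for doing so. It uses the Bayesian belief of an observer who sees only the output.

Section II fixes notation. Section III states the thresholds, and Sec. IV draws their consequences for information measures. Section V presents the lacunary example, and Sec. VI lists what remains open. The proofs are in the appendices.

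## II. Background

### A. Renewal Processes

A renewal process is a stationary binary process whose $1$s, called *events*, are separated by independent *gaps* with a common law $F$ on $\{1,2,\dots\}$. A gap is one longer than the interevent count of Ref. [1]. We denote the process by $\mathcal R[F]$. The processes $X$ and $Y$ that we compare always have aperiodic gap laws with finite mean $m$. Define

$$\nu(t)=\frac{F(t)}{m},\qquad \pi(n)=\sum_{t>n}\nu(t)\quad(n\ge0).$$

The *gap frequency* $\nu(t)$ is the number of gaps of length $t$ per unit time. The sequence $\pi$ is the stationary distribution of the count since the last event. A process is *heavy-tailed* if $\sum_tF(t)e^{\varepsilon t}=\infty$ for every $\varepsilon>0$.

We identify sequences with power series in $z$. Products are then convolutions, inequalities are coefficientwise, and $\|\cdot\|$ is the $\ell^1$ norm. The renewal sequence is $u=1/(1-F)$, and

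$$\pi=\frac{1-F}{m(1-z)}.$$

By aperiodicity, $\pi$ has no zero in the closed unit disc. Wiener's lemma gives $1/\pi\in\ell^1$. The partial sums of $1/\pi$ are $m\,u(n)$, and they tend to $1$ [10].

### B. Causal States and Information Measures

For a heavy-tailed process, the causal states are the counts since the last event [1]. Thus $\pi$ is the causal-state distribution and $C_\mu=H[\pi]$. Otherwise, both $C_\mu$ and $H[\pi]$ are finite. In all cases [1], $h_\mu=H[F]/m$ and

$$\mathbf E=\sum_{i,j\ge0}\nu(i+j+1)\log_2\frac{\nu(i+j+1)}{\pi(i)\pi(j)}.\tag{1}$$

### C. Finitary Transducers

**Definition 1.** Let $\Xi$ be an i.i.d. sequence of uniform variables, the *coins*, independent of $X$. We write $X\to Y$ if there is a measurable, shift-commuting map $\varphi$ such that $\varphi(X,\Xi)$ has the law of $Y$, and $\varphi(X,\Xi)_0$ is determined by $(X,\Xi)$ on $[-R,R]$ for an almost surely finite stopping radius $R$. If the coins are not used, $Y$ is a *finitary factor* of $X$.

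This relation is transitive. The simplest transducers fill in gaps, as in Ref. [7].

**Lemma 1.** *Let $\sigma\ge1$ be a finite-mean, possibly randomized, stopping time for the gaps $T_1,T_2,\dots$ of $Y$. If $G$ is the law of $T_1+\dots+T_\sigma$, then $\mathcal R[G]\to Y$.*

To see this, fill each $G$-gap independently with a stopped sequence conditioned on its total length. A concatenation of independent stopped sequences is i.i.d. So, to the right of the first $G$-event after time $0$, the output has i.i.d. gaps with the law of $Y$. Since the output is stationary, it is $Y$.

By a *Markov chain* we mean a stationary, irreducible, aperiodic, positive recurrent chain on a countable set, with a chosen base state. Its visits to that state form a renewal process, whose $F$, $\nu$, and $\pi$ we assign to the chain. The chain determines its visits, and filling in excursions recovers the chain from them. Theorems 1 and 2 below therefore apply unchanged to Markov chains.

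## III. Transduction Thresholds of Renewal Processes

Two examples set the scale. The Simple Nonunifilar Source studied in Ref. [1] has infinitely many causal states. Its tail is exponential, though, so coins alone produce it [7]. A process with $\nu(t)\sim ct^{-4}$ has the same state-transition architecture and also has finite $C_\mu$, yet coins cannot produce it. The difference lies in the tail. Our first theorem shows that even the amplitude $c$ is a resource.

**Theorem 1.** *Let $X$ and $Y$ be aperiodic renewal processes of finite mean.*

*(a) If $\nu_Y(t)\le\kappa\,\nu_X(t)$ for some $\kappa<1$ and all large $t$, then $X\to Y$.*

*(b) If $X$ is heavy-tailed and $X\to Y$, then $\liminf_n\pi_Y(n)/\pi_X(n)\le1$.*

**Corollary 1.** *Let $X$ be heavy-tailed and let $\nu_Y(t)=(\kappa+o(1))\nu_X(t)$. Then $X\to Y$ if $\kappa<1$, and $X\not\to Y$ if $\kappa>1$.*

Such a $Y$ exists for every $\kappa$: rescale the far tail and put the remaining weight on gaps of length one. Every heavy-tailed process thus lies in a strictly ordered continuum of processes.

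One might try to prove part (a) by keeping some long gaps and filling the others with shorter ones. This gives the wrong law. No output gap can cross the end of a discarded input gap, so discarded gaps of every size leave correlations behind.

Appendix A cancels these correlations exactly. The transducer tracks an outside observer's belief that a discarded gap is in progress, and it raises the probability of keeping a long gap by just the missing amount. This belief depends on the entire past. A contraction estimate shows that each decision is nonetheless settled by finitely many symbols.

For well-behaved inputs, comparison of individual gap frequencies can be weakened to comparison of tails.

**Definition 2.** A distribution $\pi$ is *subexponential* if $\pi(n+1)/\pi(n)\to1$ and $(\pi*\pi)(n)/\pi(n)\to2$.

In terms of $F$, this is the discrete form of Klüppelberg's class $\mathcal S^*$ [11]. It includes finite-mean power laws, lognormal laws, and stretched exponentials.

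**Theorem 2.** *Let $X$ and $Y$ be aperiodic renewal processes of finite mean, with $\pi_X$ subexponential. Put*

$$\kappa(Y|X)=\limsup_{n\to\infty}\frac{\pi_Y(n)}{\pi_X(n)}.$$

*(a) If $\kappa(Y|X)<1$, then $X\to Y$.*

*(b) If $\kappa(Y|X)>1$, then $X\not\to Y$.*

Nothing is assumed about the shape of the target's tail. Table I gives the special case of two power laws.

| Exponents | Amplitudes | $X\to Y$? |
|---|---|---|
| $\alpha_Y>\alpha_X$ | any | yes |
| $\alpha_Y=\alpha_X$ | $c_Y<c_X$ | yes |
| $\alpha_Y=\alpha_X$ | $c_Y>c_X$ | no |
| $\alpha_Y<\alpha_X$ | any | no |

*Table I. Transduction between processes with $\nu(t)\sim ct^{-\alpha}$, $\alpha>2$.*

Without coins, the entropy rate cannot increase. A strict decrease is all that the constructions additionally need.

**Theorem 3.** *Let $X$ and $Y$ be renewal processes or Markov chains, with $X$ heavy-tailed and $h_\mu(Y)<h_\mu(X)<\infty$. Under the hypotheses of Theorem 1(a) or Theorem 2(a), $Y$ is a finitary factor of $X$.*

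## IV. Information Measures under Transduction

Let $X^k$ denote $k$ independent copies of $X$ running in parallel. The tail amplitude behaves as an additive quantity that transducers can spend but cannot increase.

**Corollary 2.** *If $X$ is heavy-tailed and $k,l\geq1$, then $X^k\to X^l$ if and only if $l\le k$.*

Together with Ref. [7], this says that a renewal process can be cloned exactly when it can be made from coins.

**Corollary 3.** *Let $\pi_X$ be subexponential and $\pi_Y(n)/\pi_X(n)\to\kappa<\infty$. Then $X^k\to Y^l$ if $l\kappa<k$, and $X^k\not\to Y^l$ if $l\kappa>k$.*

We can now compare the two order parameters of Ref. [1]. Their finite values are not monotone under transduction, since coins, with $C_\mu=\mathbf E=0$, produce the Simple Nonunifilar Source. Their divergences behave differently from each other.

**Corollary 4.** *(a) If $X$ and $Y$ are renewal processes with $X\to Y$ and $C_\mu(X)<\infty$, then $C_\mu(Y)<\infty$.*

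*(b) There are renewal processes with $X\to Y$, $\mathbf E(X)<\infty$, and $\mathbf E(Y)=\infty$.*

## V. Lacunary Renewal Processes

Theorem 2 suggests that a lighter tail is always easier to make. This fails without a hypothesis on the input.

Choose positive multiples $N_k$ of $100$ with $N_{k+1}\ge N_k^4$. Let

$$F_X(N_k)=N_k^{-3},\qquad F_Y(0.9N_k)=N_k^{-3}/k\qquad(k\ge1),\tag{2}$$

with all remaining probability on gaps of length one.

**Theorem 4.** *For the processes of Eq. (2), $\pi_Y(n)/\pi_X(n)\to0$, but $X\not\to Y$.*

The obstruction involves three long gaps. They can sit close together in $Y$, but the input gap that hosts the middle one is too wide and pushes its neighbors apart. By Theorem 1(a), lengthening the target's gaps from $0.9N_k$ to $N_k$ removes the obstruction.

## VI. Conclusions

Coins supply everything about a renewal process except its heavy tail. That tail can be scaled down by any factor and cannot be scaled up, however irregular it is. For subexponential inputs, the causal-state distribution of Ref. [1] determines which processes can be made, away from a single critical value. The relevant feature of this distribution is its tail rather than its entropy.

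Several questions remain. We have not decided the critical case $\kappa=1$, nor the case of equal entropy rates in Theorem 3. We give no quantitative bound on the coding window. Finally, Theorem 4 shows that a criterion for all pairs of processes would have to account for how clusters of gaps pack into one another.

## Appendix A: Constructing Transducers

Call a gap of length at least two a *rod*. The *volume* of a gap law $p$ is $V(p)=\sum_{t\ge2}t\,p(t)$. We first treat laws of small volume, and then reduce Theorem 1(a) to that case.

**Lemma 2.** *Let $\eta\le1/10$. If gap laws $p$ and $q$ satisfy $V(p)\le\eta$ and $q(t)\le(1-2\eta)p(t)$ for all $t\ge2$, then $\mathcal R[p]\to\mathcal R[q]$.*

**Proof.** For $r\ge1$ put $\bar p(r)=\sum_{t>r}p(t)$, and define $\bar q$ likewise. Then $\bar q\le\bar p$, $\|\bar p\|\le\eta$, and $q(1)\ge0.95$.

Let $\mathcal K$ be the set of sequences $J$ with $0\le J(r)\le2\bar p(r)$ for $r\ge1$. For $J\in\mathcal K$ and $t\ge2$, define

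$$\alpha(J,t)=\frac{q(t)}{p(t)}\cdot\frac{1-\sum_{r\ge t}J(r)}{1-\|J\|},$$

$$\Phi(J)(t)=\frac{\bar q(t)J(t)+(1-\|J\|)\,p(t)\,\bigl(1-\alpha(J,t)\bigr)}{q(1)},$$

with $\alpha=0$ if $p(t)=0$. Since $\|J\|\le2\eta$, we have $0\le\alpha\le1$.

*Step 1: The rule.* Attach to each site $s$ independent coins $\tau_s\sim q$ and $\xi_s$ uniform on $[0,1]$. Let $r_s\ge0$ be the distance from $s$ to the first input event at or after $s$. At an output event $s$, given $J_s\in\mathcal K$, choose the next output gap as follows.

- If $r_s\ge1$, emit $\tau_s$ if $\tau_s\le r_s$. Otherwise emit $1$.
- If an input rod of length $\ell$ starts at $s$, *accept* it and emit $\ell$ if $\xi_s<\alpha(J_s,\ell)$. Otherwise *reject* it and emit $1$.
- If a unit input gap starts at $s$, emit $1$.

Every input event is then an output event. The output within an input rod is determined by the accept-or-reject decision and the coins $\tau$ in that rod.

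Suppose that $J_s(r)$ is the conditional probability of $r_s=r$ given the output up to $s$. That output depends only on input gaps starting before $s$, so later input gaps are independent of it. A gap $t\ge2$ is therefore emitted with conditional probability

$$q(t)\sum_{r\ge t}J_s(r)+(1-\|J_s\|)\,p(t)\,\alpha(J_s,t)=q(t).\tag{A1}$$

By Bayes' rule, the next conditional distribution on $r\geq1$ is $J_s(r+t)$ after a gap $t\ge2$. After a unit gap, it is $J_s(r+1)+\Phi(J_s)(r+1)$.

Let $y_s=1$ if a unit output gap starts at $s$, and $y_s=0$ otherwise. Both updates are obeyed by any solution of

$$J_s(r)=\sum_{k\ge1}y_{s-k}\,\Phi(J_{s-k})(r+k),\qquad s\in\mathbb Z.\tag{A2}$$

*Step 2: Stability.* For $J,J'\in\mathcal K$ and $k\ge1$,

$$\sum_{t>k}\Phi(J)(t)\le\frac{(2\eta+1)\,\bar p(k)}{q(1)}\le2\bar p(k),$$

$$\sum_{t>k}\bigl|\Phi(J)(t)-\Phi(J')(t)\bigr|\le\frac{3\bar p(k)}{q(1)}\|J-J'\|\le4\bar p(k)\|J-J'\|.$$

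The second line uses the identity

$$(1-\|J\|)p(t)(1-\alpha)=(1-\|J\|)p(t)-q(t)\Bigl(1-\sum_{r\ge t}J(r)\Bigr).$$

For any $y\in\{0,1\}^{\mathbb Z}$, the right side of Eq. (A2) thus maps $\mathcal K^{\mathbb Z}$ into itself and contracts $\sup_s\|\cdot\|$ by the factor $4\eta$. There is a unique solution $J[y]$, and $J_s[y]$ depends only on $y$ before $s$.

For two sequences $y$ and $y'$, the differences $\Delta_s=\|J_s[y]-J_s[y']\|$ satisfy

$$\Delta_s\le\sum_{k\ge1}\bar p(k)\bigl(2|y_{s-k}-y'_{s-k}|+4\Delta_{s-k}\bigr).$$

Also, $|\alpha(J,t)-\alpha(J',t)|\le3\|J-J'\|$ on $\mathcal K$. Iterating gives

$$\bigl|\alpha(J_s[y],t)-\alpha(J_s[y'],t)\bigr|\le3\sum_{k\ge1}c(k)\,|y_{s-k}-y'_{s-k}|,\tag{A3}$$

where $c=2\bar p/(1-4\bar p)$ has $\|c\|\le4\eta$.

*Step 3: Finite windows.* We settle decisions in rounds, in the spirit of bounding chains and perfect simulation [12–14]. Unit input gaps are settled from the start. Deciding a rod settles $y$ on all of its sites.

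Consider a rod of length $\ell$ starting at $x$. In round $n$, let $I_x^n$ be the smallest closed interval containing $\alpha(J_x[y],\ell)$ for every $y$ that agrees with the values settled in $[x-n,x)$ during earlier rounds. The binary digits of $\xi_x$ read so far specify a closed dyadic interval. If it is disjoint from $I_x^n$, decide the rod accordingly. If it meets $I_x^n$ and is at least as long, read one more digit. Any finite number of rounds uses a finite window.

Let $\mathcal D$ be the set of sites never settled. The intervals $I_x^n$ decrease to an interval $I_x$, and Eq. (A3) gives

$$|I_x|\le3\sum_kc(k)\,\mathbf 1\{x-k\in\mathcal D\}.$$

Suppose the rod is never decided. If infinitely many digits are read, then $\xi_x\in I_x$. Otherwise, the last dyadic interval meets $I_x$ and is no longer than it. In both cases $\xi_x$ is within $|I_x|$ of $I_x$. Since $I_x$ does not depend on $\xi_x$, this has conditional probability at most $3|I_x|$.

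Given an input event at $0$, the next gap and $\xi_0$ are independent of $\mathcal D\cap(-\infty,0)$. By stationarity, $d=\Pr(0\in\mathcal D)$ satisfies

$$d=\sum_{\ell\ge2}\ell\,\Pr(\text{an undecided rod of length }\ell\text{ starts at }0)\le V(p)\cdot9\|c\|\,d\le36\eta^2d.$$

Hence $d=0$, and the rounds define a finitary transducer.

Each $I_x$ is now a single point, independent of $\xi_x$. Digit $j+1$ is read only if $\xi_x$ lies within $2^{1-j}$ of this point. So each rod reads at most four digits on average, a fact used in Appendix D.

*Step 4: The output law.* Start the rule of Step 1 at the first input event after time $-n$. Set $y=0$ before that event and use $J_s=J_s[y]$. The initial value $J=0$ is the correct conditional distribution. By induction and Eq. (A1), this run emits i.i.d. gaps with law $q$, independent of its starting time. By the renewal theorem, it converges in law to $\mathcal R[q]$ on finite windows as $n\to\infty$.

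By induction on the rounds, any decision of Step 3 whose window lies to the right of the starting event is also made by this run. The run therefore converges almost surely to the transducer's output. $\square$

Write $F_\le$ and $F_>$ for the restrictions of $F$ to $t\le M$ and $t>M$, and similarly for $\nu$.

**Lemma 3.** *Fix $c>0$ and an aperiodic $F$ of finite mean $m$. Put $\delta=cm/M$ and $v=1/(1-(1-\delta)F_\le)$. As $M\to\infty$, there is $\theta=(c+o(1))/M$ such that $v(d)e^{\theta d}\to u(d)$ uniformly in $d$. Also, $v(d)e^{\theta d}\le1$.*

**Proof.** Since the mean is finite, $M\|F_>\|\to0$. By dominated convergence, for fixed $x>0$,

$$M\Bigl[(1-\delta)\sum_{t\le M}F(t)e^{xt/M}-1\Bigr]\to m(x-c).$$

So $\tilde F(t)=(1-\delta)F_\le(t)e^{\theta t}$ is a probability distribution for some $\theta=(c+o(1))/M$. Its renewal sequence is $v(d)e^{\theta d}$.

Dominated convergence also gives $\sum_tt\,|\tilde F(t)-F(t)|\to0$. Hence $(1-\tilde F)/(1-z)\to m\pi$ in $\ell^1$. Inversion is continuous in this Banach algebra, and the partial sums of the inverses are the two renewal sequences. $\square$

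**Proof of Theorem 1(a).** Unprimed symbols refer to $X$ and primed symbols to $Y$. Put $\kappa_1=(1+\kappa)/2$. Take $\varepsilon>0$ sufficiently small in terms of $\kappa$, and put $\zeta=\varepsilon^2$.

Choose $L_0\ge1$ such that $mu(d)$ and $m'u'(d)$ are within $\zeta/2$ of $1$ for $d\ge L_0$. Put $L=\lceil m'L_0/\zeta\rceil$. Finally, let $M$ be large, and apply Lemma 3 to $X$ with $c=1-\zeta$ and to $Y$ with $c=1$. Then $\theta<\theta'\le(1+2\zeta)\theta$, and both $mv(d)e^{\theta d}$ and $m'v'(d)e^{\theta'd}$ are within $\zeta$ of $1$ for $d\ge L_0$. Define

$$k(d)=e^{-\theta d}\,\mathbf 1\{d\ge L_0\}.$$

*Step 1: Thin the input.* Keep each event of $X$ independently with probability $\delta$. The resulting gap law is $G=\delta F/(1-(1-\delta)F)$. Expand in the number $j$ of gaps longer than $M$. Since $v\ge(1-\zeta)k/m$ and $\delta/m\sim\theta$,

$$G\ge\theta\sum_{j\ge0}(1-2\zeta)^{j+1}k^{j+1}\nu_>^{\,j}.$$

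Write $G=\gamma+\rho$, with $\gamma(t)=(1-\varepsilon)\theta e^{-\theta t}\mathbf 1\{t\ge L\}$. Then

$$\rho\ge(\varepsilon-2\zeta)\theta k+\theta\sum_{j\ge1}(1-2\zeta)^{j+1}k^{j+1}\nu_>^{\,j}.\tag{A4}$$

*Step 2: Stop the target.* Read the gaps of $Y$ in order. Let $j$ be the number so far that exceed $M$, and let $w$ be the total length of the others. Call a time *eligible* if $w\ge L(j+1)$, and stop with probability $\delta'$ at each eligible time. For large $M$, the walk $w-Lj$ has positive drift, so we stop almost surely.

Let $G'=\sum_jG'_j$ be the law of the total length, split by the final value of $j$. A path with final value $j$ has at most $(L+1)(j+1)$ ineligible times. Indeed, at most $j$ of them precede a long gap, and the rest have distinct values of $w$ below $L(j+1)$. Hence

$$G'_j\le\delta'(1-\delta')^{-(L+1)(j+1)}\,(F'_>)^j\,\bigl[(v')^{j+1}\bigr]_{w\ge L(j+1)},\tag{A5}$$

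where the bracket discards all coefficients of smaller index. Also, $G'_0(t)\ge\delta'v'(t)$ for $t\ge L$.

To bound the bracket, use $m'v'(d)e^{\theta d}\le1+\zeta+m'\mathbf 1\{d<L_0\}$. Expand the convolution according to the number $i$ of indicator factors. The term $i=j+1$ vanishes for $w\ge L(j+1)$, and so

$$
\begin{aligned}
e^{\theta w}(m'v')^{j+1}(w)&\le\sum_{i=0}^{j}\binom{j+1}{i}(m'L_0)^i(1+\zeta)^{j+1-i}\binom{w+j-i}{j-i}\\
&\le(1+2\zeta)^{j+1}\binom{w+j}{j}.
\end{aligned}
$$

Here we used $\binom{w+j-i}{j-i}\le L^{-i}\binom{w+j}{j}$. In the same range of $w$,

$$e^{\theta w}k^{j+1}(w)=\binom{w-L_0(j+1)+j}{j}\ge(1-\zeta)^j\binom{w+j}{j}.$$

Since $\nu'_>\le\kappa\nu_>$, Eq. (A5) becomes

$$G'_j\le\theta\,(1+C\zeta)^{j+1}\kappa^j\,k^{j+1}\nu_>^{\,j},$$

with $C$ an absolute constant.

Put $\gamma'(t)=(1-2\zeta)\theta'e^{-\theta't}\mathbf 1\{t\ge L\}$. The two bounds on $G'_0$ in terms of $v'$ give $0\le G'_0-\gamma'\le5\zeta\theta k$. Comparing term by term with Eq. (A4), for small $\varepsilon$ we obtain

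$$G'=\gamma'+\rho',\qquad0\le\rho'\le\kappa_1\rho.\tag{A6}$$

In particular, $G'$ has finite mean, and Lemma 1 gives $\mathcal R[G']\to Y$.

*Step 3: Pass to small volume.* Randomly label each $G$-gap as type $\gamma$ or type $\rho$, according to the decomposition $G=\gamma+\rho$. For each $\gamma$-gap $[x,x+t]$, place events at $x+L,\dots,x+t$. Erase all other events. Since $t-L$ is geometric, the result is a renewal process with gap law

$$p=e^{-\theta}z+(1-e^{-\theta})\,\|\gamma\|\,\frac{z^L}{1-\rho}.$$

Each rod consists of a run of $\rho$-gaps followed by $L$ steps. Define $q$ from $\theta'$, $\gamma'$, and $\rho'$ by the same formula. Resampling the run of $\rho'$-gaps in each rod, given its length, shows that $\mathcal R[q]\to\mathcal R[G']$.

As $M\to\infty$, we have $\|\gamma\|\to1-\varepsilon$ and $\sum_tt\rho(t)=(\varepsilon+o(1))/\theta$. Therefore

$$V(p)=(1-e^{-\theta})\Bigl(L+\frac{\sum_tt\rho(t)}{\|\gamma\|}\Bigr)\le2\varepsilon.$$

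By Eq. (A6), $q(t)\le\kappa_1(1+2\varepsilon)p(t)$ for $t>L$. The only other rod length of $q$ is $L$, and $q(L)\le\theta'$.

*Step 4: Supply rods of length $L$.* Let $p_2(L)=2\theta'$ and $p_2(1)=1-2\theta'$. Coins produce $\mathcal R[p_2]$: let each site propose a gap with law $p_2$, and note that $L-1$ consecutive unit proposals force an event at the next site.

Let $p^+$ be the gap law of the common events of independent copies of $\mathcal R[p]$ and $\mathcal R[p_2]$. Any gap law of volume $V$ has $u(t)\ge1-V$ for all $t$. Hence

$$p^+(t)\ge(1-2L\theta')\,p(t),\qquad p^+(L)\ge2\theta'(1-2\varepsilon).$$

Mean gaps multiply under this intersection, and $m-1\le V\le2(m-1)$ for every gap law. So $V(p^+)\le5\varepsilon$ for large $M$.

For small $\varepsilon$, Lemma 2 now applies to $p^+$ and $q$ with $\eta=5\varepsilon$. Altogether,

$$X\to\mathcal R[G]\to\mathcal R[p]\to\mathcal R[p^+]\to\mathcal R[q]\to\mathcal R[G']\to Y.\tag{A7}$$

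This proves the theorem. $\square$

## Appendix B: Obstructions

We use one elementary estimate. For a possibly delayed renewal process of finite mean, as $n,\Lambda\to\infty$,

$$\Pr\bigl([0,\Lambda]\text{ contains no run of }n\text{ zeros}\bigr)=e^{-\Lambda\pi(n)}+o(1).\tag{B1}$$

Indeed, fix $\varepsilon>0$. With probability tending to one, the delay is shorter than $n$, and the window contains the first $(1-\varepsilon)\Lambda/m$ gaps and ends within the first $(1+\varepsilon)\Lambda/m$. Each gap independently exceeds $n$ with probability $m\pi(n)$.

**Lemma 4.** *Suppose $X\to Y$, and write $F=F_X$. There are integers $r,\ell\ge1$ and $s>0$, with $B=F^r-sz^\ell\ge0$, such that the events of $Y$ contain a delayed renewal process $U$ with gap law $sz^\ell/(1-B)$. Moreover,*

$$\pi_U=a\,\pi_X,\qquad a=\frac sr\cdot\frac{1+F+\dots+F^{r-1}}{1-B},\tag{B2}$$

*where $a$ is a probability distribution of finite mean, and $\pi_Y(n)\le(1+o(1))\,\pi_U(n)$.*

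**Proof.** Some event of positive probability, depending on a fixed finite window of input and coins, forces an output event at $0$. Enlarge the window to input events on either side. This yields a list of $r$ gaps, of total length $\ell$, and a condition on the coins they span. Together they force an output event at a fixed offset.

Starting at the first input event after $0$, group the input gaps into consecutive blocks of $r$. The blocks, with their coins, are i.i.d. Each meets the forcing condition with some probability $s>0$. The forced events form $U$. Its mean gap is $rm/s$, which gives Eq. (B2).

If $\pi_Y$ eventually vanishes, we are done. Otherwise, take $\Lambda=\lceil1/\pi_Y(n)\rceil$. A run of zeros in $Y$ is also one in $U$, so Eq. (B1) gives $e^{-\Lambda\pi_U(n)}\le e^{-1}+o(1)$. $\square$

**Proof of Theorem 1(b).** By Lemma 4, it suffices to show that $\liminf\pi_U/\pi_X\le1$. We use truncated exponential weights, following an idea of Foss and Korshunov [15].

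Since $X$ is heavy-tailed, for each $\varepsilon>0$ there is $K>1$ such that $\phi(n)=\min(e^{\varepsilon n},K)$ satisfies $\langle\pi_X\rangle=2$. Here $\langle x\rangle=\sum_nx(n)\phi(n)$. The weight is submultiplicative, so $\langle xy\rangle\le\langle x\rangle\langle y\rangle$ for $x,y\ge0$. Summation by parts gives

$$\langle F\rangle-1=m\sum_n\pi_X(n)\bigl(\phi(n+1)-\phi(n)\bigr)\le2m(e^\varepsilon-1).$$

As $\varepsilon\to0$, therefore, $\langle F\rangle\to1$ and $\langle B\rangle\le1-s+o(1)$. Equation (B2) gives $\langle a\rangle\le1+o(1)$. Consequently,

$$\sum_n\pi_U(n)(\phi(n)-1)\le1+o(1),\qquad\sum_n\pi_X(n)(\phi(n)-1)=1.$$

Since $\phi\to1$ pointwise, these relations rule out $\pi_U(n)\ge c\,\pi_X(n)$ for all large $n$ with $c>1$. $\square$

**Proof of Theorem 4.** For $N_{k-1}\le n<N_k$, we have $\pi_Y(n)/\pi_X(n)=O(1/k)$.

Suppose $X\to Y$, and take $U$ from Lemma 4. Put $N=N_k$ and $\Lambda=N^{7.5}$. A *triple* consists of three disjoint, event-free open intervals of length $0.9N$, all inside a subinterval of $[0,\Lambda]$ of length at most $2.75N$. A triple in $Y$ is also a triple in $U$.

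First, $Y$ has a triple with probability tending to one. Its first $\Lambda/(2m_Y)$ gaps lie in the window with probability tending to one. Split them into groups of $N/100$. With probability at least $cN^{-6}k^{-3}$, a group has exactly three gaps of length $0.9N$ and its other gaps total at most $0.05N$. The latter condition is controlled by Markov's inequality, since $m_Y<2$. There are of order $N^{6.5}$ independent groups, so some group succeeds.

Now consider $U$. The number of $X$-gaps in a $U$-gap is $r$ times a geometric variable. Call a $U$-gap *exceptional* if it includes an $X$-gap longer than $N$, or if its $X$-gaps shorter than $N$ total more than $0.1N$. Those shorter gaps have length at most $N^{1/4}$, so exceptional gaps have probability $O(N^{-12})$.

Every other $U$-gap has length in $[iN,(i+0.1)N]$, where its *type* $i$ counts its $X$-gaps of length $N$. At any stage, the expected number of $X$-gaps remaining in the $U$-gap is bounded. So, for $i\le3$, type at least $i$ has probability $O(N^{-3i})$.

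Discard the events, of vanishing probability, that the window meets an exceptional gap or that the delay exceeds $N/2$. The intervals of a triple cannot then lie in three distinct $U$-gaps. The middle gap would have length at least $N$, forcing a span of at least $2.8N$. So there is either a gap of type at least $3$, or a gap of type at least $2$ within $3N$ gaps of another of type at least $1$. This has probability $O(\Lambda N^{-8})\to0$, a contradiction. $\square$

## Appendix C: Subexponential Inputs

Throughout this appendix, $\pi=\pi_X$ is subexponential. Definition 2 implies

$$\epsilon_K:=\limsup_n\sum_{K<j<n-K}\frac{\pi(j)\pi(n-j)}{\pi(n)}\to0\qquad(K\to\infty).\tag{C1}$$

For $x=O(\pi)$, write $\hat x(n)=x(n)/\pi(n)$. Splitting a convolution into its two ends and its middle shows that, for $x,y=O(\pi)$,

$$\widehat{xy}=x*\hat y+y*\hat x+o(1).\tag{C2}$$

The next lemma is a form of the theorem of Chover, Ney, and Wainger [16]. We include a proof.

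**Lemma 5.** *If $x=O(\pi)$ has no zero in the closed unit disc, then $y=1/x$ is $O(\pi)$. If also $\hat x\to c$, then $\hat y\to-c/(\sum x)^2$.*

**Proof.** By Wiener's lemma, there is a polynomial $P$ such that $e=1-Px$ has $\|e\|\le1/2$. Also, $e=O(\pi)$. Since $y=P/(1-e)$, it suffices to bound $g=1/(1-|e|)$, which has $\|g\|\le2$.

Let $S_n=\max_{i\le n}g(i)/\pi(i)$. Split the convolution in $g=1+|e|\,g$ as above, with $K$ large. This gives $g(n)/\pi(n)\le\frac34S_n+O(1)$ for large $n$, so $S_n$ is bounded.

If $\hat x\to c$, Eq. (C2) applied to $xy=1$ gives $x*\hat y\to-c\sum y$. Convolving with $y\in\ell^1$ gives the stated limit. $\square$

**Proof of Theorem 2(b).** We have $F(t)=m(\pi(t-1)-\pi(t))=o(\pi(t))$. By Eq. (C2) and Lemma 5, the distribution $a$ in Eq. (B2) is $o(\pi)$, and so $\pi_U\sim\pi$. Lemma 4 then gives $\kappa(Y|X)\le1$ whenever $X\to Y$. $\square$

**Proof of Theorem 2(a).** We construct a gap law $G$ with $X\to\mathcal R[G]\to Y$. Primes refer to $Y$. Choose $\kappa(Y|X)<\kappa_0<\kappa_1<1$. For large $N$, define

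$$f(n)=\kappa_1\pi(n\vee N)-(1-s)\,\pi'(n\vee N),\qquad\pi_G=(1-s)\pi'+f,$$

where $s$ solves the linear equation $\sum f=s$. Since $\sum_n\pi(n\vee N)\to0$, the solution is positive and tends to zero. With $c=\kappa_1-\kappa_0$,

$$c\,\pi(n\vee N)\le f(n)\le\pi(n\vee N),\qquad f(n)-f(n-1)\ge-\nu(n).$$

The sequence $\pi_G$ is nonincreasing and sums to one, so it belongs to a gap law $G$ of mean $m_G=1/\pi_G(0)$. Its gap frequencies are $(1-s)\nu'(t)$ for $t\le N$ and $\kappa_1\nu(t)$ for $t>N$. Thus $G$ is aperiodic for large $N$, and Theorem 1(a) gives $X\to\mathcal R[G]$.

Put $b=1/\pi'$. By Lemma 5, $|b|\le C\pi$. We claim that $\pi_G/\pi'=1-s+fb$ is nonnegative.

For $n\le N$, we have $(fb)(n)=f(N)\,m'u'(n)\ge0$. For $n>N$, first fix $K$ with $m'u'(K)\ge1/2$ and $C\epsilon_K<c/4$. Summation by parts gives

$$
\begin{aligned}
\sum_{j\le K}b(j)f(n-j)&=m'u'(K)f(n-K)+\sum_{j<K}m'u'(j)\bigl(f(n-j)-f(n-j-1)\bigr)\\
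&\ge\tfrac c2\,\pi(n)-m'\bigl(\pi(n-K)-\pi(n)\bigr)=\bigl(\tfrac c2-o(1)\bigr)\pi(n).
\end{aligned}
$$

The remaining terms have total absolute value at most

$$C\sum_{K<j<n-K}\pi(j)\pi(n-j)+C(K+1)\pi(n-K)\pi(N)\le\bigl(\tfrac c4+o(1)\bigr)\pi(n).$$

The errors tend to zero uniformly in $n>N$ as $N\to\infty$. This proves the claim.

Thus $A=(1-G)/(1-F')$ is nonnegative. It satisfies $A(0)=1$ and $(AF')(n)=A(n)+G(n)$ for $n\ge1$. As in Rost's theory of stopping distributions [17], stop $Y$ at an event at time $n$ with probability $G(n)/(A(n)+G(n))$. By induction, it stops at $n$ with probability $G(n)$ and continues from $n$ with probability $A(n)$. Lemma 1 gives $\mathcal R[G]\to Y$.

For later use, note that this stopping time has mean $m_G/m'$, which tends to $1$ as $N\to\infty$. $\square$

## Appendix D: Removing the Coins

We use two known results.

First, call a state a *renewal state* if past and future are conditionally independent given that it occurs at time $0$. Two mixing countable-state processes of equal entropy rate, having renewal states with the same return-time law, are finitarily isomorphic. This is due to Keane and Smorodinsky [4] for finite alphabets. For countable alphabets, see Ref. [18, Thm. 3.2] and Ref. [8, Sec. 2].

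Second, a countable distribution of entropy $H$ can be sampled with at most $H+2$ fair bits on average [19].

**Proof of Theorem 3.** Replace a renewal process by its chain of counts, so that $X$ and $Y$ are Markov chains. An excursion of $Y$ has entropy $m'h_\mu(Y)$. By the chain rule and concavity, a randomly stopped sequence of $\sigma$ excursions has entropy at most

$$\mathbb E\sigma\,\bigl[m'h_\mu(Y)+h_2(1/\mathbb E\sigma)\bigr],\tag{D1}$$

where $h_2$ is the binary entropy function.

Under the hypotheses of Theorem 2(a), replace $Y$ by the chain that records its path since the last stop in Appendix C. This chain determines $Y$ and has return law $G$. By Eq. (D1), its entropy rate is below $h_\mu(X)$ for large $N$. It therefore suffices to treat Theorem 1(a). We use the notation of Eq. (A7), with $M\to\infty$.

*Supply.* We follow an argument of Ref. [8]. Being heavy-tailed, $X$ has infinitely many states. Choose one of small probability, other than the base state. Form the three-symbol process that records visits to this rare state, the $\delta$-thinned visits to the base state, and a blank otherwise. Its entropy rate is less than $h_\mu(X)$. Split the blank independently into several symbols to make the rates equal.

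The resulting process has a renewal state with the same return law as the rare state of $X$. It has another with return law $G$. Applying the isomorphism theorem twice, $X$ is finitarily isomorphic to $\mathcal R[G]$ with an independent label inside each rod, for any label law that makes the total entropy rate $h_\mu(X)$.

The entropy rate of $\mathcal R[G]$ is $O(M^{-1}\log M)$. So $X$ yields $\mathcal R[G]$ together with independent fair bits, at density $h_\mu(X)-o(1)$ per site.

*Demand.* We count the bits used by the remaining arrows of Eq. (A7).

- Labeling $G$-gaps costs $O(1/M)$ per site.
- We draw the $p_2$-proposals and the coins $\tau_s$ in blocks, one block per $G$-gap. This costs $H[p_2]+H[q]+O(1/M)=o(1)$ per site, since both laws have bounded mean and concentrate on $1$.
- The digits of the $\xi_x$ cost at most four bits per rod on average, and so $O(1/M)$ per site.
- Recovering the labeled $G'$-gaps costs $O(M^{-1}\log M)$ per site.
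- Filling these gaps with excursions of $Y$ costs at most $h_\mu(Y)+o(1)$ per site, by Eq. (D1) with $\mathbb E\sigma\to\infty$.

For large $M$, supply exceeds demand. Divide the bits in each label among these tasks so that each task has a surplus.

*Delivery.* We share bits between sites in the manner of van den Berg and Steif [20]. Each task runs in rounds, and a site requests at most one bit per round. In each round, match requests to unused bits on their right, as opening parentheses are matched to closing ones. Unused bits have greater density than requests. By the ergodic theorem, every request is matched within a finite window.

The matching depends only on the input and on bit values already read. By induction, the bits delivered are independent and fair, so the output law is unchanged. Each round is finitary, and each output symbol is settled after finitely many rounds. $\square$

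## Appendix E: Information Measures

The common events of independent renewal processes form a renewal process. By filling in gaps, this process and the original tuple can each be transduced into the other.

**Proof of Corollary 2.** Discarding copies handles $l\le k$. If $X^k\to X^l$ with $l>k$, iteration gives $X^k\to X^{2k}$. Let $Z$ and $Z_2$ be the common events of $k$ and $2k$ copies. Then $Z$ is heavy-tailed and $Z\to Z_2$.

A run of zeros in either of two independent copies of $Z$ is a run in their intersection. Equation (B1) with $\Lambda=\lceil1/\pi_Z(n)\rceil$ gives $\pi_{Z_2}\ge(2-o(1))\pi_Z$. This contradicts Theorem 1(b). $\square$

**Proof of Corollary 3.** Consider finitely many independent processes with $\pi_i(n)/\pi_X(n)\to c_i$, and let $Z$ be their common events. By Lemma 5, $b_i=1/\pi_i$ has $\hat b_i\to-c_i$.

We have $m_Zu_Z(n)=\prod_im_iu_i(n)$, and each factor tends to $1$. Taking first differences gives $\hat b_Z\to-\sum_ic_i$. Applying Lemma 5 again gives $\pi_Z/\pi_X\to\sum_ic_i$.

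Thus $X^k$ has tail asymptotic to $k\pi_X$, which is subexponential by Eq. (C2). The tail of $Y^l$ is $(l\kappa+o(1))\pi_X$. Theorem 2 applies. $\square$

**Proof of Corollary 4.** (a) Since $\pi(n)\le1/(n+1)$, finite $H[\pi]$ implies $\sum_n\pi(n)\log(n+1)<\infty$. The converse follows by comparison with the distribution proportional to $(n+1)^{-2}$. A finite logarithmic moment passes from $\pi_X$ to $a\pi_X$, and then to $\pi_Y$ by Lemma 4.

(b) Take $\nu_X(t)\sim1/(t^2\ln^2t)$. Then $\pi_X(n)\sim1/(n\ln^2n)$ is subexponential. Since $\pi_X$ is nonincreasing, Eq. (1) gives

$$\mathbf E(X)\le\sum_tt\,\nu_X(t)\log_2\frac{\nu_X(t)}{\pi_X(t-1)^2}.$$

The terms are $O(\ln\ln t/(t\ln^2t))$, so the sum is finite.

Let $\nu_Y(2^k)=c\,2^{-k}k^{-2}$ for $k\ge1$, with the remaining weight on $t=1$. For small $c>0$ we have $\kappa(Y|X)<1$, and so $X\to Y$. Using $\pi_Y(i)\le1/(i+1)$ and $t!\ge(t/e)^t$, the terms of Eq. (1) with $i+j+1=t=2^k$ sum to at least

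$$t\,\nu_Y(t)\log_2\frac{t^2\nu_Y(t)}{e^2}=\frac{c}{k^2}\bigl(k-O(\log k)\bigr).$$

These bounds have infinite sum, so $\mathbf E(Y)=\infty$. $\square$
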